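# The Price of Adversarial Sequence Tagging on Two-Tag Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial sequence tagging (AST) is Fisher consistent for the Hamming loss when its potentials are unrestricted, but it is used with local features shared across positions. On data from a hidden Markov model, such features suffice for a conditional random field to attain the Bayes error $R$. We ask how much AST loses with the same features, and answer this for two nonnegatively correlated tags. With features on windows of $w$ positions, the worst-case error of AST on long sequences is
$$\Theta\!\left(R\left(\frac{\log(1/R)}{\log\log(1/R)}\right)^{w/(2w-1)}\right).$$
The upper bound is uniform over transition probabilities, alphabets and emission distributions. The lower bound needs only three input symbols and holds for the true error of every minimax tagger. If neither tag is very rare, AST is within a constant factor of optimal.

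## 1 Introduction

Adversarial sequence tagging [Li *et al.*, 2016] minimizes the Hamming loss against the worst labeling that matches the feature statistics of the data. Li *et al.* prove its consistency for Markov tags and arbitrarily rich features. Their experiments use only transition features $\phi(y_t,y_{t+1})$ and emission features $\phi(x_t,y_t)$. For a hidden Markov model (HMM), these already make a conditional random field (CRF) well specified. They do not pin down the adversary, however, so the consistency theorem does not say what AST learns from them.

We determine the worst-case cost of this gap for two tags. Let $R$ be the Bayes error per position, and put
$$L=\log(1/R),\qquad F_w=(L/\log L)^{w/(2w-1)}. \tag{1}$$
The case $w=1$ corresponds to transition and emission features. Our contributions are:

1. We prove that AST has error $O(RF_w)$ on every two-tag HMM with nonnegatively correlated tags. The same bound holds for the structured support vector machine (SSVM).
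2. We construct HMMs on which AST has error $\Omega(RF_w)$, while a CRF with the same features is optimal. Wider windows therefore lower the exponent through $1,\frac23,\frac35,\frac47,\dots$, but no fixed window gives a constant factor.
3. We show that an unbounded factor requires a rare tag. If both tags have probability at least $R^{1/4}$, the error is $O(R)$.

## 2 Background and Related Work

### 2.1 Notation

The tags $Y_1,\dots,Y_T\in\{0,1\}$ form a stationary Markov chain that moves from 0 to 1 with probability $a>0$ and from 1 to 0 with probability $b>0$. We call the model *persistent* if $a+b\le1$, that is, if consecutive tags are nonnegatively correlated. The stationary probabilities are $\pi_0,\pi_1$. We write $\pi_*=\min(\pi_0,\pi_1)$ and $\rho=\pi_0a=\pi_1b$. A *run* is a maximal interval of equal tags.

Given the tags, the symbols $X_t$ are independent with laws $f_{Y_t}$ on a finite alphabet. Expectation under $f_i$ is $\mathbb E_i$. The *error* of a tagger is its expected Hamming loss divided by $T$. The least possible error is $R_T$, and $R=\lim R_T$ exists because $TR_T$ is subadditive.

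The *rate* of a count or sum is the limit of its expectation divided by $T$. We pass to subsequences so that the rates we use exist. For example, 1-runs have rate $\rho$, and those of any given length have rate at most $\rho b$. The relations $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $w$. Throughout, $j=w-1$.

### 2.2 Adversarial Tagging with Local Features

**Definition 1.** *The order-$w$ features $\Phi(\mathbf x,\mathbf y)$ are the counts of all tag bigrams and of all strings of at most $w$ consecutive symbol–tag pairs.*

With $\Delta$ the Hamming loss, AST trained on the true distribution solves
$$V_T=\min_{\hat P(\hat{\mathbf y}|\mathbf x)}\ \max_{\check P(\check{\mathbf y}|\mathbf x)}\ \tfrac1T\,\mathbb E\,\Delta(\hat{\mathbf Y},\check{\mathbf Y})\quad\text{subject to}\quad \mathbb E\,\Phi(\mathbf X,\check{\mathbf Y})=\mathbb E\,\Phi(\mathbf X,\mathbf Y). \tag{2}$$
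An *AST tagger* is any minimizer $\hat P$. Let $V=\limsup V_T$.

The true conditional law lies in the closure of the log-linear family with order-1 features. A CRF [Lafferty *et al.*, 2001] trained on the true distribution and decoded by its marginals therefore has error $R_T$.

### 2.3 Consistency and Restricted Features

AST builds on robust Bayes decisions [Grünwald and Dawid, 2004] and adversarial classification [Asif *et al.*, 2015]. Fathony *et al.* [2018] extend its consistency to graphical models. Nowak-Vila *et al.* [2020] prove a linear comparison inequality, and obtain learning rates when the score class contains an unrestricted optimum. These results do not bound the approximation error of local features.

Restricted score classes are studied by Long and Servedio [2013], Osokin *et al.* [2017] and Mao *et al.* [2023], through realizability, calibration functions and minimizability gaps. We know of no earlier bound on (2) in terms of the Bayes error of an HMM.

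### 2.4 Hidden Markov Models and Random Walks

Khasminskii and Zeitouni [1996] study filtering errors under rare transitions, and Kuljus and Lember [2010] study the limiting risks of Viterbi decoding. Our lower bounds on $R$ use standard two-point tests. The comparison of shifted switches in Lemma 3(i) appears for Gaussian emissions in Kaddouri and Ndaoud [2026].

Let $S_k$ be a random walk with $S_0=0$ and i.i.d. bounded steps $\zeta$, and let $S^*=\sup_kS_k$. We use two classical bounds:
$$\mathbb ES^*\le\frac{\operatorname{Var}\zeta}{2|\mathbb E\zeta|}\ \text{ if }\mathbb E\zeta<0,\qquad \mathbb E(S^*-v)_+\le e^{-v}\ \text{ if }\mathbb Ee^\zeta\le1,\ v\ge0. \tag{3}$$
The first is due to Kingman [1962]. The second follows from the maximal inequality for the supermartingale $e^{S_k}$. The reflected walk in Lemma 2 is also a standard queueing device.

## 3 Bounding the Adversary

### 3.1 Twin Labelings

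**Definition 2.** *A twin is a random tag sequence $\mathbf Y'$, jointly distributed with $(\mathbf X,\mathbf Y)$, such that $\mathbb E\Phi(\mathbf X,\mathbf Y')=\mathbb E\Phi(\mathbf X,\mathbf Y)$. Let $W_T$ be the maximum of $\mathbb E\Delta(\mathbf Y,\mathbf Y')/T$ over twins, and let $W=\limsup W_T$.*

The second assertion below is the restricted-feature form of a coupling formula of Nowak-Vila *et al.* [2022].

**Lemma 1.** *Every AST tagger has error at most $V_T\le W_T$. Moreover, $TW_T$ is the least expected structured hinge loss, so an SSVM minimizing that loss has error at most $W_T$.*

*Proof.* The true law is feasible in (2), so the error is at most $V_T$. Against any feasible $\check P$, the tagger that samples from the true posterior has loss equal to the disagreement of a twin drawn from $\check P$ independently of $\mathbf Y$ given $\mathbf X$. Hence $V_T\le W_T$. Linear programming duality gives
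$$TW_T=\min_\theta\mathbb E\max_{\mathbf y'}\big[\Delta(\mathbf Y,\mathbf y')+\theta\cdot(\Phi(\mathbf X,\mathbf y')-\Phi(\mathbf X,\mathbf Y))\big].$$
Taking $\mathbf y'$ to be a highest-scoring sequence proves the last claim. □

### 3.2 Pieces of Disagreement

Fix optimal twins along a subsequence with $W_T\to W$. Let $D_i=\{t:Y_t=i\ne Y'_t\}$. Matching the emission features gives, for every function $h$,
$$\mathbb E\sum_{t\in D_0}h(X_t)=\mathbb E\sum_{t\in D_1}h(X_t). \tag{4}$$
In particular, each $D_i$ has rate $W/2$, so $W\le2\pi_*$.

A *piece* is a maximal interval of $D_0$ or of $D_1$. It lies in one run of $\mathbf Y$. It is *whole* if it equals that run, *free* if it contains neither end of the run, and *partial* otherwise. Let $n$ be the rate of whole pieces. We name the tags so that whole pieces in $D_1$ have rate at least $n/2$.

**Lemma 2.** *Let $\zeta$ be a real function on symbols with $\mathbb E_ie^\zeta\le1$, and let $u>0$. The sum of $\zeta(X_t)$ over whole and partial pieces of $D_i$ has rate at most $2\rho\,\mathbb E_iS^*$. The sum over free pieces of $D_i$ has rate at most*
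$$nu+\frac{\pi_i|\mathbb E_i\zeta|}{e^u-1}.$$

*Proof.* The sum over a whole or partial piece is at most the largest partial sum from the corresponding end of its run. This proves the first claim.

Inside runs, a free piece creates two switches and a partial piece creates one. At the ends of runs, a partial piece destroys at most one switch and a whole piece at most two. The expected number of switches is preserved, so free pieces have rate at most $n$.

Condition on $\mathbf Y$ and list the scores at positions tagged $i$ as $\zeta_1,\zeta_2,\dots$. Starting from $U_0=0$, define
$$U_k=\min\{u,(U_{k-1}+\zeta_k)_+\},\qquad O_k=(U_{k-1}+\zeta_k-u)_+.$$
Since $\zeta_k\le U_k-U_{k-1}+O_k$, the sum over a piece is at most $u$ plus the sum of its $O_k$. For $\Psi(z)=e^z-1-z$, convexity and $\mathbb E_ie^\zeta\le1$ give
$$\mathbb E\Psi(U_k)+(e^u-1)\mathbb EO_k\le\mathbb E\Psi(U_{k-1}+\zeta_k)\le\mathbb E\Psi(U_{k-1})+|\mathbb E_i\zeta|.$$
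Summing over $k$ proves the second claim. □

### 3.3 Lower Bounds on the Bayes Error

Until the end of Section 3.5 we assume
$$a,b\le\tfrac12,\qquad R>0,\qquad W\ge C_0R, \tag{5}$$
where $C_0$ is sufficiently large. The implied constants do not depend on $C_0$. Thus $R\le1/C_0$ and $\pi_*\ge C_0R/2$. In particular, any bound $R\gtrsim\min(\pi_*,z)$ implies $R\gtrsim z$.

Discard symbols that never occur, and define
$$g=\frac{f_1-f_0}{f_1+f_0},\qquad d=\frac12\sum_x\frac{(f_1-f_0)^2}{f_1+f_0},\qquad \varepsilon=e^{-\kappa}=1-d=\sum_x\frac{2f_0f_1}{f_0+f_1}.$$
Here $0<d<1$, since $d=0$ gives $R=\pi_*$ and $d=1$ gives $R=0$. Also $d\asymp\min(1,\kappa)$ and $d\le\kappa$.

Direct calculation gives $\mathbb E_1g=-\mathbb E_0g=d$ and $\mathbb E_0g^2+\mathbb E_1g^2=2d$. Hence, given $\mathbf Y$, the variable $Z_t=(2Y_t-1)g(X_t)\in[-1,1]$ satisfies
$$\mathbb EZ_t=d,\qquad \mathbb EZ_t^2\le2d,\qquad \operatorname{Var}Z_t\le4d\varepsilon,\qquad P(Z_t\le0)\le\varepsilon. \tag{6}$$
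The variance bound follows from $\operatorname{Var}Z_t\le\min(2d,1-d^2)$. The last bound is Markov's inequality for $1-Z_t$.

We account separately for symbols that strongly indicate tag 1. Put
$$\Lambda=\log\frac{f_1}{f_0},\quad K=2+2\kappa,\quad \varphi=\min(\Lambda,L)\,\mathbf 1[\Lambda\ge K],\quad \mu=\mathbb E_1\varphi,\quad \tau=\frac L{\mu+\kappa}.$$
Informally, $\tau$ is the length at which a 1-run becomes detectable. Since $0\le\varphi\le L$, convexity gives
$$\mathbb E_1e^{-\varphi/L}\le e^{-0.63\mu/L}. \tag{7}$$

**Lemma 3.** *Under (5):*

*(i) $\rho\varepsilon\lesssim dR$.*

*(ii) Some set $G$ of symbols satisfies $\pi_0f_0(G)+\rho b\,f_1(G^c)\lesssim R$.*

*(iii) If $\tau\ge10^4$, then $\rho b\tau^2\lesssim R$.*

*Proof.* Consider a window $[-h,h]$ around a position where the Bayes tagger errs with probability at most $2R$. For fixed $h$ and large $T$, such a position exists. Tag patterns on the window with the same end tags induce the same law on the symbols outside it. We always take $h\le1/\max(a,b)$, so that $(1-\max(a,b))^{2h}\ge1/16$.

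(i) There are $2h$ patterns with a single switch, from 0 to 1. Each has probability at least $\rho/16$. Pair those whose switches are $h$ apart. The patterns in a pair differ at $h$ positions, including the center, so
$$R\gtrsim h\rho\sum\min(f_0^{\otimes h},f_1^{\otimes h}).$$
If $d\ge1/2$, take $h=1$. The sum is then at least $\varepsilon/2$. Otherwise take $h=\lfloor\min(1/d,1/\max(a,b))\rfloor$. By Cauchy–Schwarz, the sum is at least
$$\tfrac12\Big(\sum\sqrt{f_0f_1}\Big)^{2h}\ge\tfrac12\varepsilon^{2h}\ge\tfrac1{32}.$$
In both cases $R\gtrsim\min(\pi_*,\rho\varepsilon/d)$, which proves (i). We record a consequence:
$$(\rho L/\kappa)^2\lesssim R^2e^{2\kappa}L^2\lesssim R^{5/4}\qquad\text{if }\kappa\le L/4. \tag{8}$$

(ii) The patterns 000 and 010 have probabilities at least $\pi_0/4$ and exactly $\rho b$. Thus $R\gtrsim\sum_x\min(\pi_0f_0,\rho bf_1)$. Take $G=\{\pi_0f_0\le\rho bf_1\}$.

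(iii) Here $\kappa\le L/10^4$, so $K\le L$. If $b\le a$, then $b\le2\rho$, and the claim follows from (8) and $\tau\le L/\kappa$.

Suppose $a<b$, and take $h=\lfloor\min(\tau/10^4,1/b)\rfloor$. The all-zero pattern has probability at least $1/32$. Given that pattern, the tagger outputs 1 at the center with probability at most $64R$.

There are $h^2$ patterns with zero end tags and a single 1-run that covers the center. Each has probability at least $\rho b/16$. Condition on one of them, with run length $k\le2h$. By a change of measure, the tagger outputs 1 with probability at most
$$64Re^{L/2}+P\Big(\sum\Lambda>L/2\Big),$$
where the sum is over the run. The first term is at most $1/4$.

For the second term, note that $\Lambda=2\operatorname{artanh}g\le2g+4Kg^2+\varphi$ whenever $\Lambda\le L$. This follows by checking $g\le1/2$, then $g>1/2$ with $\Lambda<K$, and then $\Lambda\ge K$. If $\Lambda>L$, then $\varphi=L$. So $\sum\Lambda>L/2$ implies
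$$\Xi:=2\Big|\sum g\Big|+\sum(4Kg^2+\varphi)>L/2.$$
Using (6), $Kd\le4\kappa$ and $k(\mu+\kappa)\le2L/10^4$, we get
$$\mathbb E\Xi\le34k(\mu+\kappa)+2\sqrt{2k\kappa}\le L/8.$$
The second term is therefore at most $1/4$, and the tagger errs with probability at least $1/2$. Hence $R\gtrsim\rho bh^2\gtrsim\min(\pi_*,\rho b\tau^2)$. □

### 3.4 Counting Whole Pieces

Let $Q=W/R$, and let $\Gamma$ be the rate of $\sum_{t\in D_1}\varphi(X_t)$. Our first bound on $Q$ uses only order-1 features.

**Lemma 4.** *Under (5),*
$$\kappa W\lesssim nL,\qquad \Gamma\lesssim nL,\qquad n\lesssim\rho b\tau,\qquad n\lesssim R/\tau.$$
*Consequently,*
$$Q\lesssim \frac{L}{\kappa\tau}=1+\frac\mu\kappa. \tag{9}$$

*Proof.* **First bound.** Let $\zeta=s(d/2-Z)$, where $s=1/4$ if $\kappa<2$ and $s=\kappa/2$ otherwise. Then $sd\asymp\kappa$. Also $\mathbb Ee^\zeta\le1$ under either tag. In the first case this follows from $\mathbb Ee^{-Z/4}\le1-d/4+d/8$. In the second, convexity gives
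$$\mathbb Ee^\zeta\le e^{s/2}(e^{-s}+\varepsilon e^s/2)=\tfrac32e^{-\kappa/4}\le1.$$
By (3) and (6), $\mathbb ES^*\le4s\varepsilon$. By (4), the sum of $Z_t$ over $D_0\cup D_1$ has mean zero. Lemma 2, applied to both tags with $u=L$, yields
$$sdW\lesssim s\rho\varepsilon+nL+sdR.$$
Lemma 3(i) turns this into $W\lesssim R+nL/\kappa$, and (5) absorbs the term $R$.

**Second bound.** Let $r=f_1(\Lambda\ge K)$. These symbols have $g^2\ge1/2$, so $r\le4d$. Therefore
$$\mathbb E_0e^\varphi\le1+r\le e^{4d},\qquad \mathbb E_0\varphi^2\le r\sup_{z\ge K}z^2e^{-z}\lesssim d\varepsilon.$$
Under $f_0$, the score $\zeta=\varphi-8d$ thus has $\mathbb E_0e^\zeta\le1$ and mean in $[-8d,-4d]$. By (3), $\mathbb E_0S^*\lesssim\varepsilon$. Now (4) and Lemma 2 with $u=L$ give
$$\Gamma\lesssim dW+\rho\varepsilon+nL+dR\lesssim\kappa W+nL\lesssim nL.$$

**Third bound.** The sum of $\varphi+\kappa$ over $D_1$ has rate at most $C_1nL$ for some constant $C_1$. Call a string of symbols *light* if its sum of $\varphi+\kappa$ is at most $4C_1L$. By Markov's inequality, light whole pieces of $D_1$ have rate at least $n/4$. By (7), a string of $k$ symbols drawn from $f_1$ is light with probability at most $e^{4C_1}e^{-k/(2\tau)}$. Hence
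$$n\lesssim\rho b\sum_{k\ge1}e^{-k/(2\tau)}\lesssim\rho b\tau.$$

**Fourth bound.** If $\tau\ge10^4$, apply Lemma 3(iii) to the third bound. Otherwise, split the light whole pieces of $D_1$ by their first symbol. By (4), those starting in $G$ have rate at most $\pi_0f_0(G)$. The others have rate
$$\lesssim\rho b\,f_1(G^c)\sum_{k\ge0}e^{-k/(2\tau)}\lesssim\rho b\,f_1(G^c).$$
Lemma 3(ii) gives $n\lesssim R\lesssim R/\tau$. □

### 3.5 Using the Window

A partial piece moves a switch. Wider features force almost every moved switch to land beside $j$ consecutive misleading symbols.

**Lemma 5.** *Under (5), if $\mu>\kappa$, then*
$$Q\lesssim1+\kappa\tau+d\tau e^\kappa\min(1,\tau e^{-j\kappa}). \tag{10}$$

*Proof.* Now $1/(2\tau)\le\mu/L\le1/\tau$ and $\tau\ge1/2$. Let $\zeta=1/(4\tau)-\varphi/L$. Then $\zeta\le1/2$ and $|\mathbb E_1\zeta|\le1/\tau$, and (7) gives $\mathbb E_1e^\zeta\le e^{-1/(16\tau)}$. The sum of $\zeta$ over $D_1$ has rate $W/(8\tau)-\Gamma/L$.

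For the free pieces, apply Lemma 2 with
$$u=\log(1+\rho^2/n^2)\le2\kappa+2\rho\varepsilon/n.$$
By Lemma 4, $n>0$ and their contribution is at most
$$nu+\frac{n^2}{\rho b\tau}\lesssim(1+\kappa)n+\rho\varepsilon.$$

By Lemma 2 and (3), the other pieces contribute at most $2\rho$. This suffices when $j=0$.

For $j\ge1$, call a partial piece *disguised* if it has length at least $j$ and the $j$ symbols at its inner end all have $g<0$. Summing over the possible lengths, and using $z\le e^z$ and (6), disguised pieces contribute at most
$$2\rho\sum_{k\ge j}e^{-(k-j)/(16\tau)}(e^{1/2}\varepsilon)^j\lesssim\rho\tau\varepsilon^j.$$

Consider any other partial piece of $D_1$. Let its length be $k$, and put $k'=\min(k,j)$. There are two cases.

- One of its $k'$ innermost symbols has $g\ge0$. Then $(\mathbf X,\mathbf Y')$ shows the tags $0^{k'}1$ or $10^{k'}$ there, with such a symbol under a zero. The count of these patterns is a sum of order-$w$ features. Its rate therefore equals the true rate, which is $O(\rho\varepsilon)$ by (6).
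- We have $k<j$ and all its symbols have $g<0$. Then a true 1-run begins or ends with such a symbol. This has rate at most $2\rho\varepsilon$.

So whole pieces and undisguised partial pieces together have rate $O(n+\rho\varepsilon)$. Each contributes at most $\kappa+(S^*-\kappa)_+$, where the walk starts at the corresponding end of its run. By (3), their total contribution is $\lesssim\kappa(n+\rho\varepsilon)+\rho\varepsilon$.

Combining these estimates with $\Gamma\lesssim nL$ gives
$$W/\tau\lesssim(1+\kappa)(n+\rho\varepsilon)+\rho\min(1,\tau\varepsilon^j).$$
Now use $n\tau\lesssim R$, $\rho\varepsilon\lesssim dR$, $(1+\kappa)d\le2\kappa$ and $\tau\ge1/2$. □

### 3.6 The Upper Bound

**Theorem 1.** *For each $w\ge1$ there is a constant $C_w$ such that every persistent two-tag HMM with $0<R\le1/16$ satisfies*
$$V\le W\le C_wRF_w.$$
*If $\pi_*\ge R^{1/4}$, then $W\le C_wR$. These bounds apply to the limiting errors of AST and the SSVM.*

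*Proof.* By Lemma 1, it suffices to bound $W$.

First suppose $a+b\ge1/2$. Let $R'$ be the error of the best tagger that sees only $X_t$. Its loss is a sum of features, so it is the same against every twin, and $W\le2R'$. Given $Y_t$, the two neighboring tags are independent. Each has laws under $Y_t=0$ and $Y_t=1$ that overlap in mass $a+b$. Even a tagger that is told all other tags therefore has error at least $(a+b)^2R'$. Hence $W\le8R$.

We may now assume (5). If $\mu\le\kappa$, then (9) gives $Q\lesssim1$. Otherwise (10) applies.

If $\kappa\le1$, or if the last term of (10) is at most $1+\kappa\tau$, then $Q\lesssim1+\kappa\tau$. Together with (9), this gives $Q\lesssim\sqrt L\lesssim F_w$.

In the remaining case, $\kappa>1$ and
$$Q\lesssim\tau e^\kappa,\qquad Q\lesssim\tau^2e^{-(j-1)\kappa}.$$
For $j\ge1$, multiply the second inequality by the $(j-1)$-st power of the first to get $Q^j\lesssim\tau^{j+1}$. This also holds for $j=0$, since $\tau\ge1/2$. Combining it with (9), and separately combining $Q\lesssim\tau e^\kappa$ with (9), gives
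$$Q^{2w-1}\lesssim(L/\kappa)^w,\qquad Q^2\lesssim Le^\kappa.$$
If $\kappa\ge(\log L)/(4w)$, the first of these gives $Q\lesssim F_w$. Otherwise the second gives $Q\lesssim L^{1/2+1/(8w)}\lesssim F_w$.

Finally, let $\pi_*\ge R^{1/4}$. If $\kappa>L/4$, then $\mu/\kappa\le4$ and (9) suffices. Otherwise Lemma 4, $b\le\rho/\pi_*$ and (8) give
$$W\lesssim\rho bL^2/\kappa^2\lesssim R^{5/4}/\pi_*\le R.\qquad\square$$

## 4 Hard Instances

We now show that Theorem 1 is tight. The adversary erases a few short 1-runs and spends their switches on long stretches of noise that imitate tag 1. It restores the remaining counts by trimming the ends of most true runs.

### 4.1 Model Description

Fix a large integer $B=B(w)$. Let $1/\eta$ be a large perfect square, and put
$$M=B\eta^{-j},\qquad \ell=300M^2/\eta,\qquad b=\eta/M^2,\qquad a=\eta^{2\ell}.$$
Table 1 gives the emissions. We call the symbol $\star$ a *marker*.

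Table 1: Emission probabilities.

| | $\star$ | $+$ | $-$ |
|---|---|---|---|
| tag 0 | $0$ | $\eta$ | $1-\eta$ |
| tag 1 | $1/M$ | $1-\eta-1/M$ | $\eta$ |

In a 1-run that contains a marker, the *tails* are the parts before the first marker and after the last. Put $\beta=2\rho M$. In this section, $o(1)$ refers to $\eta\to0$ after $T\to\infty$.

**Lemma 6.** *In this model, $V\le(1+o(1))\beta$ and $R\asymp\rho\eta$.*

*Proof.* Let $J=M/\sqrt\eta$. A *gap* is the stretch between consecutive markers. Consider the tagger that outputs 1 exactly on markers and on gaps of length at most $J$. Under the true law, its false negatives lie in three kinds of places:

- tails, at rate at most $\beta$;
- marker-free 1-runs, at rate at most $\rho b\sum_kk(1-1/M)^k\le\rho\eta$;
- gaps longer than $J$ inside 1-runs, at rate $O(\pi_1e^{-J/(2M)})=o(\rho\eta)$.

Let $\mathrm{FN}$ and $\mathrm{FP}$ be its false negative and false positive rates against any feasible adversary. The number of ones is a feature, so $\mathrm{FN}-\mathrm{FP}$ takes its true value, which is at most $(1+o(1))\beta$.

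The adversary must tag every marker 1. Each gap in which it places a zero thus uses a switch from 1 to 0, and these switches have rate $\rho$. Gaps of length at least $J/\eta$ have rate at least $\rho(1-bM-aJ/\eta)$, because one arises whenever a marked 1-run is followed by a 0-run that long. Those containing no adversarial zero have rate at most $\eta\,\mathrm{FN}/J$. Counting the switches left for short gaps gives
$$\mathrm{FP}\le J\rho(bM+aJ/\eta)+\eta\,\mathrm{FN}=o(\rho)+\eta\,\mathrm{FN}.$$
It follows that $\mathrm{FN}+\mathrm{FP}\le(1+o(1))\beta$, proving the bound on $V$.

To bound $R$, extend each predicted interval of ones outward at each end. Choose the extension of length at most $J$ that maximizes the number of pluses minus the number of minuses.

Consider a 1-run that has a marker, has no marker-free stretch of length $J$, and has neighboring runs longer than $J$. Missing one of its ends by $k$ positions requires at least half of $k$ specified symbols to have the wrong sign. Conditional on the tags and markers, the expected cost per end is at most $\sum_kk2^k(2\eta)^{\lceil k/2\rceil}=O(\eta)$.

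Marker-free runs cost at most $\rho\eta$ in total. Any other run costs at most its length plus $2J$. Together these cost at most $\rho\,\eta^{-O(1)}(e^{-J/M}+a)=o(\rho\eta)$. Thus $R\lesssim\rho\eta$. Comparing the tag patterns 001 and 011 gives $R\gtrsim\rho\eta$. □

### 4.2 Constructing the Twin

**Lemma 7.** *For small $\eta$ and all large $T$, there is a twin with the following properties. Each of $D_0$ and $D_1$ has rate at least $0.9\beta$. Given $(\mathbf X,\mathbf Y)$, each position belongs to $D_0$ with probability at most $\eta$.*

*Proof.* Call a 1-run *clean* if it begins and ends with $+^j$ and is flanked on each side by $w$ positions with tag 0 and symbol $-$. We apply three operations.

**Erasing.** Retag as 0 every clean marker-free 1-run of length at most $M$. Summing over lengths between $M/2$ and $M$ shows that these runs have rate at least $\rho bM/10$.

**Trimming.** Consider a clean marked run whose right tail has length at most $10M$ and contains $+^j-^j$. Cut in the middle of the first occurrence, and retag as 0 the rest of the run. The removed word $c$ begins with $-^j$ and ends with $+^j$. For $j=0$, it is the whole tail. Treat left tails symmetrically.

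Since $bM\to0$, the length of a tail is asymptotically geometric with mean $M-1$. For large $B$, lengths at most $10M$ contribute at least $0.98M$ to that mean. Given a tail of length at least $M/100$, the run is clean with probability $1-o(1)$.

For $j\ge1$, the first $M/100$ positions of such a tail contain $\lfloor M/(200j)\rfloor$ disjoint slots of length $2j$. Each independently reads $+^j-^j$ with probability at least $\eta^j/2$. For large $B$, the cut falls within these positions with probability at least $0.99$. The mean trimmed length per end is therefore at least $0.9M$, so $D_1$ has rate at least $0.9\beta$.

Every window that meets a right-trimmed word $c$ lies within $+^j\,c\,-^j$. The context is tagged 1 on the left and 0 on the right. So the change in $\Phi$, including the tag bigrams, depends only on $c$. The same holds for left-trimmed words and for erased words.

**Planting.** Let $e_T$ be the expected number of erasures. Draw a random *design*
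$$-^w\ \ c'_{r'}\cdots c'_1\ A\ c_1\cdots c_r\ \ -\cdots-$$
as follows. The words $A$, $c_i$ and $c'_i$ are drawn independently, in proportion to their expected numbers of erasures, right trims and left trims. The integer $r$ is drawn independently by unbiased rounding of the expected number of right trims divided by $e_T$. The integer $r'$ is drawn likewise for left trims. For large $T$, we have $r,r'\le12M/\eta$. So the design can be padded to length $\ell$ with at least $w$ final minuses.

Partition the sequence into $\lfloor T/\ell\rfloor$ blocks of length $\ell$ and a remainder. For a design $\omega$ of probability $q(\omega)$, let $p(\omega)\ge\eta^\ell/2$ be the probability that a block has only zero tags and carries the symbols of $\omega$. In each such block, select $\omega$ with probability
$$\frac{e_T\,q(\omega)}{\lfloor T/\ell\rfloor\,p(\omega)},$$
and retag its middle part $c'_{r'}\cdots c_r$ as 1. Since $e_T\le aT$, these probabilities sum over all designs to at most $4\ell\eta^\ell\le\eta$. The selections can therefore be made mutually exclusive, and the last claim of the lemma holds.

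Carry out a planting by retagging $A$ first, then $c_1,c_2,\dots$, and then $c'_1,c'_2,\dots$. Each step has exactly the context needed to reverse the change in $\Phi$ caused by erasing or trimming that word. In expectation, each word is planted as often as it is removed. No window or tag bigram meets two separately modified stretches. Hence $\mathbb E\Phi$ is preserved exactly, and by (4), $D_0$ has the same rate as $D_1$. □

### 4.3 Results

**Theorem 2.** *For each $w\ge1$ there are a constant $c_w>0$ and persistent two-tag HMMs on three symbols, with $R\to0$, such that the following holds. On each model and for all large $T$, every AST tagger with order-$w$ features has error at least $c_wRF_w$. This remains true if the tagger is rounded to its more probable tag at each position.*

*Proof.* Use the model of Section 4.1 and the twin of Lemma 7. Let $p_t(\mathbf X)$ be the probability that the AST tagger outputs 1. Let $\alpha_i$ be the rate of $\sum_{t\in D_i}p_t$, along any subsequence.

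A position tagged 0 joins $D_0$ with conditional probability at most $\eta$, and the true error rate is at most $V$. Hence $\alpha_0\le\eta V$. The twin's law given $\mathbf X$ is feasible in (2), so
$$\alpha_1+(0.9\beta-\alpha_0)\le V\le(1+o(1))\beta.$$
Thus $\alpha_1\le(0.1+o(1))\beta$. By Markov's inequality, positions of $D_1$ with $p_t<1/2$ have rate at least $0.6\beta$. Their true tag is 1. The rounded tagger errs at all of them, and the randomized tagger errs at each with probability above $1/2$.

By Lemma 6, the ratio of either error to $R$ is $\gtrsim M/\eta\asymp\eta^{-w}$. Moreover, $L\asymp\ell\log(1/\eta)$ and $\log L\asymp\log(1/\eta)$, so
$$L/\log L\asymp\ell\asymp\eta^{-(2w-1)}.$$
Therefore $\eta^{-w}\asymp F_w$. □

Positionwise rounding at most doubles the error, so the order $RF_w$ is tight for the rounded tagger too. By Lemma 1, it is also the worst-case order of the game value and of the optimal hinge loss per position.

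## 5 Conclusion

On persistent two-tag HMMs, the worst-case ratio of the error of AST to that of a CRF with the same order-$w$ features is $\Theta((L/\log L)^{w/(2w-1)})$. AST thus remains accurate whenever accurate tagging is possible, but a rare tag can make the ratio unbounded for every fixed window. These results concern training on the true distribution and long sequences. They do not cover larger tag sets or negatively correlated tags, and for the true error of the SSVM we prove only the upper bound.
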